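# Inference rules for conditional independence in evidence theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiroušek and Vejnarová defined conditional independence for basic assignments on finite frames and proved that it satisfies the semigraphoid axioms. We extend their theorem to *balanced* inference rules, those backed by a linear identity among entropies: a basic assignment obeys such a rule whenever each of its focal elements, read as a database relation, does. Hence a balanced rule holds in evidence theory exactly when it holds for finite relations. This gives infinitely many valid rules that do not follow from the graphoid axioms. We also characterize the marginals all of whose extensions have the intersection property, and show that assignments with quasi-uniform focal elements obey every rule valid for random variables in standard Borel spaces.

The assumption of balance cannot be dropped. A four-variable rule holds both for probability distributions and for relations but fails in evidence theory. Moreover, validity in evidence theory is undecidable even among the rules that hold in both of these special cases.

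*Keywords:* Evidence theory; Conditional independence; Semigraphoid; Inference rules

## 1. Introduction—motivation

A multidimensional model of uncertain knowledge is manageable only if it can be broken into small parts. Conditional independence statements justify such decompositions, so one needs to know which statements follow from those already accepted.

In evidence theory, Jiroušek and Vejnarová [9] proposed a concept of conditional independence that is consistent with marginalization. Their main theorem [9, Theorem 1] says that it satisfies the semigraphoid axioms (see also [8,20]). The only strengthening we know of is due to Vejnarová [20]: the intersection axiom holds as well if the focal elements are exactly the products of one-dimensional focal elements. The concepts based on Dempster's rule, such as Shenoy's [14], are different and are not treated here.

Much more is known about two special cases. If all focal elements are singletons, the concept is stochastic conditional independence. If there is only one focal element, it is the embedded multivalued dependency of database theory [5]. Both calculi have infinitely many rules beyond the semigraphoid axioms [13,16], neither set of rules contains the other [17], and both are undecidable [7,10,11]. A rule valid in evidence theory must hold in both cases, and it is natural to ask when this is enough.

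After fixing notation (Section 2), we prove that it is enough for all balanced rules, of which the semigraphoid axioms are the simplest instances (Section 3). We then replace Vejnarová's sufficient condition for intersection by an exact condition on the marginal (Section 4). The comparison with probability theory comes last (Section 5). There we show that quasi-uniform focal elements yield all rules of general stochastic conditional independence, whereas for unrestricted assignments no algorithm can tell which of the rules common to the two special cases survive.

## 2. Basic notions

### 2.1. Set notation

Let $N$ be a finite index set, and let each variable $X_i$, $i\in N$, take values in a finite nonempty set $\mathbf X_i$. For $K\subseteq N$ put $\mathbf X_K=\times_{i\in K}\mathbf X_i$, where $\mathbf X_\emptyset$ is a one-point set. We write $KL$ for $K\cup L$ and $i$ for $\{i\}$. Projections of points and sets are denoted by $x^{\downarrow K}$ and $A^{\downarrow K}$. The *join* of $B\subseteq\mathbf X_K$ and $C\subseteq\mathbf X_L$ is
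$$B\bowtie C=\{x\in\mathbf X_{KL}:x^{\downarrow K}\in B,\ x^{\downarrow L}\in C\}.$$
A *box* is a product of nonempty subsets of the sets $\mathbf X_i$. For disjoint $K,J$ and $y\in A^{\downarrow J}$, the *section* of $A$ at $y$ is
$$A_K[y]=\{x^{\downarrow K}:x\in A,\ x^{\downarrow J}=y\}.$$
It depends on $A$ only through $A^{\downarrow KJ}$.

A *triplet* $\langle K,L|M\rangle$ consists of disjoint subsets of $N$ with $K,L\neq\emptyset$. A nonempty set $A\subseteq\mathbf X_N$ *satisfies* it if $A^{\downarrow KLM}=A^{\downarrow KM}\bowtie A^{\downarrow LM}$, or equivalently, if
$$A_K[x^{\downarrow LM}]=A_K[x^{\downarrow M}]\quad\text{for all }x\in A. \tag{1}$$
A box satisfies all triplets.

### 2.2. Conditional independence

A *basic assignment* $m$ on $\mathbf X_N$ is a probability distribution on the nonempty subsets of $\mathbf X_N$. Sets with $m(A)>0$ are its *focal elements*, and $m$ is *Bayesian* if they are singletons. Throughout, $R$ denotes a random set with distribution $m$. The *marginal* $m^{\downarrow K}$ is the distribution of $R^{\downarrow K}$.

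**Definition 1** ([9]). An assignment $m$ *satisfies* $\langle K,L|M\rangle$, in symbols $K\perp\!\!\!\perp L|M\ [m]$, if
$$m^{\downarrow KLM}(A)\cdot m^{\downarrow M}(A^{\downarrow M})=m^{\downarrow KM}(A^{\downarrow KM})\cdot m^{\downarrow LM}(A^{\downarrow LM}) \tag{2}$$
for all nonempty $A\subseteq\mathbf X_{KLM}$ with $A=A^{\downarrow KM}\bowtie A^{\downarrow LM}$, and $m^{\downarrow KLM}$ vanishes on all other sets.

The next lemma splits the definition into a relational and a stochastic part. In this form it parallels the hyper Markov property of Dawid and Lauritzen [4], with a random relation in place of a random distribution.

**Lemma 1.** *$K\perp\!\!\!\perp L|M\ [m]$ if and only if*

- (J) *every focal element satisfies $\langle K,L|M\rangle$, and*
- (S) *$R^{\downarrow KM}$ and $R^{\downarrow LM}$ are stochastically independent given $R^{\downarrow M}$.*

**Proof.** Condition (J) is the vanishing requirement of Definition 1, so assume it. As $R^{\downarrow M}$ is a function of either of the other two projections, (S) says that
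$$P(R^{\downarrow KM}=B,\ R^{\downarrow LM}=C)\cdot m^{\downarrow M}(B^{\downarrow M})=m^{\downarrow KM}(B)\cdot m^{\downarrow LM}(C)$$
for all nonempty $B,C$ with $B^{\downarrow M}=C^{\downarrow M}$. The map $(B,C)\mapsto B\bowtie C$ is a bijection from these pairs onto the sets $A$ occurring in (2). By (J), the probability on the left equals $m^{\downarrow KLM}(B\bowtie C)$. □

Note that (S) is automatic if $R^{\downarrow LM}$ is constant, or if $R^{\downarrow M}$ determines $R$.

### 2.3. Inference rules

A *rule* $\Sigma\Rightarrow\Theta$ is a pair of sets of triplets. A set or an assignment *obeys* it if it satisfies all of $\Theta$ or fails some member of $\Sigma$. With the frames ranging over all finite nonempty sets, the rule is

- *valid* if every basic assignment obeys it;
- *probabilistically valid* if every Bayesian assignment obeys it;
- *relationally valid* if every nonempty set obeys it.

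By Lemma 1, an assignment with one focal element satisfies the same triplets as that element. So a valid rule is both probabilistically and relationally valid.

The semigraphoid axioms are (A1)–(A4) below. Together with the *intersection* axiom (A5) they form the graphoid axioms.

- (A1) $\langle K,L|M\rangle\Rightarrow\langle L,K|M\rangle$
- (A2) $\langle K,LM|I\rangle\Rightarrow\langle K,M|I\rangle$
- (A3) $\langle K,LM|I\rangle\Rightarrow\langle K,L|MI\rangle$
- (A4) $\langle K,L|MI\rangle,\langle K,M|I\rangle\Rightarrow\langle K,LM|I\rangle$
- (A5) $\langle K,L|MI\rangle,\langle K,M|LI\rangle\Rightarrow\langle K,LM|I\rangle$

## 3. Balanced rules

### 3.1. Background

Studený [15,18] derived probabilistic rules from linear identities among conditional mutual informations. Following him, let $\delta_J$, $J\subseteq N$, be the unit vectors indexed by subsets of $N$, and put
$$u_{\langle K,L|M\rangle}=\delta_{KLM}+\delta_M-\delta_{KM}-\delta_{LM}.$$

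**Definition 2.** A rule $\Sigma\Rightarrow\Theta$ is *balanced* if there are positive numbers $\lambda_\tau$ and real numbers $\kappa_\sigma$ such that
$$\sum_{\tau\in\Theta}\lambda_\tau u_\tau=\sum_{\sigma\in\Sigma}\kappa_\sigma u_\sigma. \tag{3}$$

Balance can be tested by linear programming. Let $h(J)$ be the Shannon entropy of $R^{\downarrow J}$, and for $\tau=\langle K,L|M\rangle$ put
$$\Delta(\tau)=-\sum_J u_\tau(J)h(J)=h(KM)+h(LM)-h(KLM)-h(M).$$
Studený's argument relies on $\Delta\geq0$, which is false in evidence theory (Example 4). The inequality does hold wherever (J) holds, and this is all we need.

### 3.2. Formal properties

**Lemma 2.** *If every focal element of $m$ satisfies $\tau$, then $\Delta(\tau)\geq0$, with equality if and only if $m$ satisfies $\tau$.*

**Proof.** Let $\tau=\langle K,L|M\rangle$. Under (J), the random set $R^{\downarrow KLM}$ and the pair $(R^{\downarrow KM},R^{\downarrow LM})$ determine each other. Each member of the pair determines $R^{\downarrow M}$. Hence $\Delta(\tau)$ is the conditional mutual information of $R^{\downarrow KM}$ and $R^{\downarrow LM}$ given $R^{\downarrow M}$. It is nonnegative and vanishes exactly when (S) holds. □

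**Theorem 1.** *Let $\Sigma\Rightarrow\Theta$ be a balanced rule.*

(i) *If every focal element of $m$ obeys the rule, then $m$ obeys it.*

(ii) *The rule is valid if and only if it is relationally valid.*

**Proof.** ad (i). Let $m$ satisfy $\Sigma$. By Lemma 1, every focal element satisfies $\Sigma$, and hence $\Theta$. Lemma 2 gives $\Delta(\sigma)=0$ for $\sigma\in\Sigma$ and $\Delta(\tau)\geq0$ for $\tau\in\Theta$. By (3),
$$\sum_{\tau\in\Theta}\lambda_\tau\Delta(\tau)=\sum_{\sigma\in\Sigma}\kappa_\sigma\Delta(\sigma)=0.$$
Thus every $\Delta(\tau)$ vanishes, and $m$ satisfies $\Theta$ by Lemma 2.

ad (ii). One direction follows from (i), and the other was noted in Section 2.3. □

**Remark.** Axiom (A1) is trivially balanced. The identity
$$u_{\langle K,LM|I\rangle}=u_{\langle K,L|MI\rangle}+u_{\langle K,M|I\rangle}$$
balances both (A4) and the conjunction of (A2) and (A3). These rules hold for relations [9, Lemma 4], so Theorem 1 contains [9, Theorem 1].

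**Example 1.** For $r\geq3$, with $r+1$ read as $1$, consider the cyclic rule
$$\{\langle0,i|i+1\rangle:1\leq i\leq r\}\ \Rightarrow\ \{\langle0,i+1|i\rangle:1\leq i\leq r\},$$
known for relations [13] and for probabilities [16]. It is balanced, since $u_{\langle0,i|i+1\rangle}-u_{\langle0,i+1|i\rangle}=\delta_{i+1}-\delta_i$ sums to zero. If a set $A$ satisfies the premises and $x\in A$, then
$$A_0[x^{\downarrow\{i+1\}}]=A_0[x^{\downarrow\{i,i+1\}}]\subseteq A_0[x^{\downarrow\{i\}}].$$
Going round the cycle turns every inclusion into an equality, which gives the conclusions by (1). By Theorem 1, all cyclic rules are valid in evidence theory.

**Example 2.** For four indices $a,b,c,d$ put
$$G=\{\langle a,b|c\rangle,\langle a,b|d\rangle,\langle c,d|ab\rangle,\langle c,d|\emptyset\rangle\},$$
$$H=\{\langle c,d|a\rangle,\langle c,d|b\rangle,\langle a,b|cd\rangle\}.$$
We use Studený's identity [15]
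$$\sum_{\sigma\in G}u_\sigma=u_{\langle a,b|\emptyset\rangle}+\sum_{\tau\in H}u_\tau, \tag{4}$$
both sides of which equal $\delta_{abcd}+\delta_{ab}+\delta_{cd}+\delta_\emptyset-\delta_{ac}-\delta_{ad}-\delta_{bc}-\delta_{bd}$.

The rule $G\Rightarrow H$ is relationally valid. Indeed, if $A\subseteq\mathbf X_{abcd}$ satisfies $G$, the first three premises give
$$A=A^{\downarrow ac}\bowtie A^{\downarrow bc}\bowtie A^{\downarrow ad}\bowtie A^{\downarrow bd}, \tag{5}$$
and so $A$ satisfies $\langle a,b|cd\rangle$. Let $(\alpha,\gamma)\in A^{\downarrow ac}$ and $(\alpha,\eta)\in A^{\downarrow ad}$. By the fourth premise there is $\beta$ with $(\beta,\gamma,\eta)\in A^{\downarrow bcd}$. Then $(\alpha,\beta,\gamma,\eta)\in A$ by (5). This proves $\langle c,d|a\rangle$, and $\langle c,d|b\rangle$ is symmetric.

The rule
$$G\cup\{\langle a,b|\emptyset\rangle\}\Rightarrow H \tag{6}$$
is therefore relationally valid. It is balanced by (4), so it is valid.

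The rules of Example 1 and rule (6) do not follow from (A1)–(A5). In each case the premises with their symmetric images form a set to which none of (A2)–(A5) applies.

## 4. Intersection property

In probability theory, (A5) holds for all extensions of a given marginal exactly when the support of that marginal is suitably connected (see [1,3,6,12]). In evidence theory, connectedness is needed on two levels: among the focal elements, and among the points within each of them.

Fix disjoint $L,M,I$ with $L,M\neq\emptyset$, and an assignment $\mu$ on $\mathbf X_{LMI}$ with family of focal elements $\mathcal F$. A *linkage* is a system of equivalence relations $\sim_B$ on the sets $B\in\mathcal F$ with the following property. Whenever $J\in\{LI,MI\}$, $B^{\downarrow J}=C^{\downarrow J}$, $x,y\in B$ and $x',y'\in C$,
$$x\sim_B y,\quad x^{\downarrow J}=(x')^{\downarrow J},\quad y^{\downarrow J}=(y')^{\downarrow J}\quad\Longrightarrow\quad x'\sim_C y'. \tag{7}$$
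Agreement on $I$ is a linkage, and intersections of linkages are linkages. Hence there is a least linkage $\approx$. It is computed by closing equality under (7) and transitivity.

Taking $C=B$ and $x=y=x'$ in (7) shows that points of $B$ that agree on $J$ are equivalent. Consequently $\approx_B$ is the pull-back of an equivalence on $B^{\downarrow J}$, and by (7) this equivalence depends only on $B^{\downarrow J}$.

**Definition 3.** The assignment $\mu$ is *connected* if

- [a] any two members of $\mathcal F$ with the same projection on $I$ are joined by a chain in $\mathcal F$ whose neighbours have the same projection on $LI$ or on $MI$;
- [b] $x\approx_B y$ whenever $B\in\mathcal F$ and $x,y\in B$ agree on $I$.

**Theorem 2.** *Rule* (A5) *holds for every $K$ and every assignment $m$ with $m^{\downarrow LMI}=\mu$ if and only if $\mu$ is connected. If $\mu$ is not connected, it fails for an extension by one binary variable.*

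**Proof.** Let $\mu$ be connected and let $m$ satisfy both premises. We may assume $N=KLMI$. For $x,y\in B\in\mathcal F$, write $x\sim_B y$ if $A_K[x]=A_K[y]$ for all focal elements $A$ of $m$ with $A^{\downarrow LMI}=B$.

We claim that $\sim$ is a linkage. Take $J,B,C,x,y,x',y'$ as in the hypothesis of (7), and a focal element $A'$ projecting onto $C$. Condition (S) for the premise with conditioning set $J$ gives
$$P\big(R^{\downarrow KJ}=(A')^{\downarrow KJ}\mid R^{\downarrow LMI}=B\big)=P\big(R^{\downarrow KJ}=(A')^{\downarrow KJ}\mid R^{\downarrow J}=B^{\downarrow J}\big)>0.$$
So some focal element $A$ projects onto $B$ and has $A^{\downarrow KJ}=(A')^{\downarrow KJ}$. Condition (J) for the same premise yields
$$A'_K[x']=A'_K[x^{\downarrow J}]=A_K[x^{\downarrow J}]=A_K[x],$$
and likewise $A'_K[y']=A_K[y]$. Hence $A'_K[x']=A'_K[y']$, which proves the claim.

By minimality of $\approx$ and [b], the section $A_K[x]$ of a focal element depends on $x$ only through $x^{\downarrow I}$. This is (J) for $\langle K,LM|I\rangle$. By the premises, the distribution of $R^{\downarrow KI}$ given $R^{\downarrow LMI}=B$ is a function of $B^{\downarrow LI}$ and also a function of $B^{\downarrow MI}$. By [a] it is a function of $B^{\downarrow I}$, which is (S).

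Conversely, let $\mu$ not be connected. Draw $B$ from $\mu$, choose a function $\varepsilon:B\to\{0,1\}$ as follows, and let $R$ be its graph, the value of $\varepsilon$ being the new variable $X_K$.

- If [a] fails for $B_1,B_2$, take $\varepsilon\equiv1$ when $B$ is joined to $B_1$ by a chain, and $\varepsilon\equiv0$ otherwise.
- If [a] holds but [b] fails, give $\varepsilon$ independent uniform values on the classes of $\approx_B$.

In either case, for each $J\in\{LI,MI\}$ we have $\varepsilon(x)=\varepsilon_J(x^{\downarrow J})$, where the distribution of the function $\varepsilon_J$ given $B$ depends only on $B^{\downarrow J}$. Thus both premises hold by Lemma 1. The conclusion violates (S) in the first case. In the second it violates (J), because two points agreeing on $I$ receive different values with positive probability. □

**Example 3.** If the focal elements are all the products of one-dimensional focal elements, as in [20], then [a] and [b] follow by changing first the $L$-part and then the $M$-part.

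Now let $I=\emptyset$ and $\mathbf X_L=\mathbf X_M=\{0,1\}$. The family consisting of the diagonal and the whole square is connected, because (7) transfers the equivalence from the square to the diagonal. The family consisting of the diagonal and the antidiagonal meets [a] and covers the frame. However, its least linkage is equality, so (A5) fails for some extension.

## 5. Relation to probability theory

### 5.1. Quasi-uniform focal elements

Call a nonempty set $A\subseteq\mathbf X_N$ *quasi-uniform* (cf. [2]) if, for every $J$, the uniform distribution on $A$ projects to the uniform distribution on $A^{\downarrow J}$. Boxes are quasi-uniform. If the sets $\mathbf X_i$ are groups, so are all cosets of subgroups of $\mathbf X_N$, for instance nonempty solution sets of linear systems over a finite field.

**Theorem 3.** (i) *If all focal elements of $m$ are boxes, then $m$ obeys every probabilistically valid rule.*

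(ii) *If all focal elements of $m$ are quasi-uniform, there are random variables $Z_i$, $i\in N$, with values in standard Borel spaces, such that $K\perp\!\!\!\perp L|M\ [m]$ holds exactly when $Z_K$ and $Z_L$ are independent given $Z_M$. Hence $m$ obeys every rule that holds for all such random variables.*

**Proof.** ad (i). Condition (J) always holds, and $R^{\downarrow J}$ and $(R^{\downarrow i})_{i\in J}$ determine each other. By Lemma 1, $m$ satisfies the same triplets as the finite-valued random variables $R^{\downarrow i}$.

ad (ii). Given $R$, let $\xi^1,\xi^2,\ldots$ be independent and uniform on $R$, and put $Z_i=(\xi^t_i)_{t\geq1}$. Regard $Z_J$ as a sequence of points $\xi^t_J\in\mathbf X_J$. Given $R$, its terms are independent and uniform on $R^{\downarrow J}$. This has three consequences.

- (F1) Almost surely, $R^{\downarrow J}$ is the set of terms of $Z_J$.
- (F2) The distribution of $R$ given $Z_M$ equals its distribution given $R^{\downarrow M}$. Indeed, $Z_M$ determines $R^{\downarrow M}$ and is independent of $R$ given $R^{\downarrow M}$.
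- (F3) Given $(R,Z_M)$, the terms of $Z_K$ are independent, the $t$-th being uniform on $R_K[\xi^t_M]$. This distribution, denoted by $\nu_K$, depends only on $(R^{\downarrow KM},Z_M)$.

Suppose $K\perp\!\!\!\perp L|M\ [m]$. By (J) we have $R_{KL}[y]=R_K[y]\times R_L[y]$ for $y\in R^{\downarrow M}$, so $\nu_{KL}=\nu_K\otimes\nu_L$. By (S) and (F2), the random measures $\nu_K$ and $\nu_L$ are independent given $Z_M$. Averaging over $R$ given $Z_M$ therefore leaves a product measure. So $Z_K$ and $Z_L$ are independent given $Z_M$.

Conversely, suppose that $Z_K$ and $Z_L$ are independent given $Z_M$. By (F1), so are the pairs $(Z_K,R^{\downarrow KM})$ and $(Z_L,R^{\downarrow LM})$. Together with (F2) this gives (S).

By weak union for random variables, $Z_K$ and $Z_L$ are also independent given $W=(Z_M,R^{\downarrow KM},R^{\downarrow LM})$. The measures $\nu_K,\nu_L$ are functions of $W$, and $W$ is a function of $(R,Z_M)$. Hence the distribution of $(Z_K,Z_L)$ given $W$ is $\nu_K\otimes\nu_L$. Almost surely, each point of $R^{\downarrow M}$ occurs infinitely often in $Z_M$. It follows that almost surely each point of $R^{\downarrow KM}\bowtie R^{\downarrow LM}$ occurs in $Z_{KLM}$. By (F1), this gives (J). □

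### 5.2. Rules common to probabilities and relations

Theorems 1 and 3 may suggest that any rule holding in both special cases is valid. The following sets refute this. For $k\geq2$ let $\mathbf X_a=\{1,\ldots,k\}$ and $\mathbf X_b=\mathbf X_c=\mathbf X_d=\{0,1\}$. For $j=1,\ldots,k$ put
$$T_j=\{x\in\mathbf X_{abcd}:\ (x_b=1\Rightarrow x_c=x_d=1)\ \text{ and }\ (x_a=j\Rightarrow x_c=x_d=0)\}.$$

**Lemma 3.** (i) *The projections $T_j^{\downarrow a}$ and $T_j^{\downarrow bcd}$ do not depend on $j$.*

(ii) *Each of $T_j^{\downarrow ab}$, $T_j^{\downarrow ac}$, $T_j^{\downarrow ad}$ determines $j$.*

(iii) *Every assignment whose focal elements are among the $T_j$ satisfies $G$.*

**Proof.** ad (i). The point $(\alpha,0,0,0)$ belongs to $T_j$ for every $\alpha$. Choosing $x_a\neq j$ shows that $T_j^{\downarrow bcd}$ is defined by the first implication alone.

ad (ii). Each of these projections consists of all pairs except $(j,1)$.

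ad (iii). We check (J) first.

- The $ab$-sections of $T_j$ at $x_c=0$ and $x_c=1$ are the boxes $\mathbf X_a\times\{0\}$ and $(\mathbf X_a\setminus\{j\})\times\{0,1\}$. The same holds for $x_d$.
- Every $cd$-section at a value of $(x_a,x_b)$ is a singleton or $\{0,1\}^2$.
- The projection $T_j^{\downarrow cd}$ is $\{0,1\}^2$.

Condition (S) holds for $\langle c,d|ab\rangle$ by (ii), and for the other three triplets because $R^{\downarrow bcd}$ is constant. □

**Example 4.** The rule $G\Rightarrow\langle c,d|a\rangle$ is relationally valid by Example 2. It is also probabilistically valid: the rule $G\Rightarrow H\cup\{\langle a,b|\emptyset\rangle\}$ is balanced by (4), and singletons obey every rule, so Theorem 1(i) applies.

Yet it is not valid. Take $k=2$ and $m(T_1)=m(T_2)=1/2$. Then $m$ satisfies $G$. But $R^{\downarrow a}$ is constant while $R^{\downarrow ac}$ and $R^{\downarrow ad}$ both determine $R$, so (S) fails for $\langle c,d|a\rangle$. In identity (4), the term $\Delta(\langle c,d|a\rangle)=\log2$ is cancelled by $\Delta(\langle a,b|\emptyset\rangle)=-\log2$.

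Thus the premise $\langle a,b|\emptyset\rangle$ of rule (6) is redundant in both special cases but necessary in evidence theory.

The same sets allow us to embed all of probabilistic inference into this gap. For $|N|\geq2$ and new indices $a,b,c,d\notin N$, put
$$\Gamma_N=G\cup\{\langle N,d|ac\rangle,\ \langle N,c|ad\rangle,\ \langle N,a|\emptyset\rangle\}\cup\{\langle i,N\setminus i\,|\,ac\rangle:i\in N\}.$$

**Lemma 4.** (i) *If a set $A$ satisfies $\Gamma_N$, then $A^{\downarrow N}$ is a box.*

(ii) *If a probability distribution $p$ satisfies $\Gamma_N$, then its marginal on $\mathbf X_N$ is a product of one-dimensional distributions.*

(iii) *An assignment on $\mathbf X_N$ has an extension satisfying $\Gamma_N$ if and only if all its focal elements are boxes.*

**Proof.** ad (i). By Example 2, $A$ satisfies $\langle c,d|a\rangle$. So for fixed $\alpha\in A^{\downarrow a}$, the pairs $(\gamma,\eta)$ with $(\alpha,\gamma,\eta)\in A^{\downarrow acd}$ form a box. On this box the section $A_N[(\alpha,\gamma,\eta)]$ does not depend on $\eta$, by $\langle N,d|ac\rangle$, nor on $\gamma$, by $\langle N,c|ad\rangle$. It therefore equals $A_N[\alpha]$, which is $A^{\downarrow N}$ by $\langle N,a|\emptyset\rangle$.

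In particular $A_N[y]=A^{\downarrow N}$ for every $y\in A^{\downarrow ac}$. The last group of triplets now gives $A^{\downarrow N}=A^{\downarrow i}\times A^{\downarrow N\setminus i}$ for every $i$. Hence $A^{\downarrow N}$ is a box.

ad (ii). By Example 4, $p$ satisfies $\langle c,d|a\rangle$. For $p(\alpha)>0$, the pairs $(\gamma,\eta)$ with $p(\alpha,\gamma,\eta)>0$ thus form a box. As in (i), the conditional distribution of $X_N$ given $(\alpha,\gamma,\eta)$ depends only on $\alpha$, and then equals the marginal distribution of $X_N$. By the last group of triplets, each $X_i$ is independent of $X_{N\setminus i}$ under this distribution.

ad (iii). Necessity follows from Lemma 1 and (i). For sufficiency, let $m$ have the boxes $B_1,\ldots,B_s$ as its focal elements. Take $k=\max(s,2)$ and define
$$\hat m(B_j\times T_j)=m(B_j),\qquad j=1,\ldots,s.$$
Then $\hat m^{\downarrow N}=m$, and $\hat m$ satisfies $G$ by Lemma 3(iii). For the remaining triplets, (J) holds because each focal element is the product of a box in $\mathbf X_N$ and a subset of $\mathbf X_{abcd}$. Condition (S) holds for $\langle N,a|\emptyset\rangle$ because $R^{\downarrow a}$ is constant. It holds for all the others because each of $R^{\downarrow ac}$ and $R^{\downarrow ad}$ determines $R$. □

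**Theorem 4.** *Let $\Sigma$ be a set of triplets over $N$ and $\tau$ a triplet over $N$. The rule*
$$\Gamma_N\cup\Sigma\Rightarrow\tau \tag{8}$$
*is always both probabilistically and relationally valid. It is valid if and only if $\Sigma\Rightarrow\tau$ is probabilistically valid.*

**Proof.** Boxes and product distributions satisfy all triplets, so the first assertion follows from Lemma 4(i),(ii).

Let $\Sigma\Rightarrow\tau$ be probabilistically valid and let $m$ satisfy $\Gamma_N\cup\Sigma$. By Lemma 4(iii), the focal elements of $m^{\downarrow N}$ are boxes. By Theorem 3(i), $m$ satisfies $\tau$.

Conversely, let a Bayesian assignment on $\mathbf X_N$ satisfy $\Sigma$ but not $\tau$. Singletons are boxes, so by Lemma 4(iii) it has an extension satisfying $\Gamma_N$. This extension violates (8). □

**Corollary.** *Validity in evidence theory is undecidable, even for rules guaranteed to be both probabilistically and relationally valid. The valid rules are not recursively enumerable, so they have no sound and complete effective axiomatization.*

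**Proof.** Li [11, Theorem 3] proved that it is undecidable whether a finite list of conditional independence statements, each on pairwise disjoint groups of variables, implies another such statement for all finitely supported random variables. Theorem 4 reduces this problem to the validity of the rules (8).

For fixed frames, the existence of a counterexample to a rule is a first-order statement about the real numbers $m(A)$. It is decidable by Tarski's theorem [19]. Running through all frame sizes therefore enumerates the invalid rules. If the valid rules were also enumerable, validity would be decidable. □

## 6. Conclusions

The semigraphoid theorem of [9] is the simplest case of a general principle: a basic assignment inherits every balanced rule from its focal elements. Further rules hold under conditions on the focal elements, namely intersection under connectedness and all rules of general stochastic conditional independence under quasi-uniformity. For arbitrary rules and assignments the inheritance fails, and no effective list of rules can be complete.

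The variables in Theorem 3(ii) need not be finite-valued, so that theorem makes no claim about rules that hold only for finite distributions. We also leave open the complete list of valid rules on four variables.

## References

[1] T. Boege, On the Intersection and Composition properties of conditional independence, arXiv:2504.11978.

[2] T.H. Chan, A combinatorial approach to information inequalities, Communications in Information and Systems 1 (2001) 241–253.

[3] A.P. Dawid, Conditional independence for statistical operations, Annals of Statistics 8 (1980) 598–617.

[4] A.P. Dawid, S.L. Lauritzen, Hyper Markov laws in the statistical analysis of decomposable graphical models, Annals of Statistics 21 (1993) 1272–1317.

[5] R. Fagin, Multivalued dependencies and a new normal form for relational databases, ACM Transactions on Database Systems 2 (1977) 262–278.

[6] A. Fink, The binomial ideal of the intersection axiom for conditional probabilities, Journal of Algebraic Combinatorics 33 (2011) 455–463.

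[7] C. Herrmann, On the undecidability of implications between embedded multivalued database dependencies, Information and Computation 122 (1995) 221–235; corrigendum, 204 (2006) 1847–1851.

[8] R. Jiroušek, Conditional independence and factorization of multidimensional models, in: IEEE World Congress on Computational Intelligence, 2008.

[9] R. Jiroušek, J. Vejnarová, Compositional models and conditional independence in evidence theory, International Journal of Approximate Reasoning 52 (2011) 316–334.

[10] L. Kühne, G. Yashfe, On entropic and almost multilinear representability of matroids, arXiv:2206.03465.

[11] C.T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication, IEEE Transactions on Information Theory 69 (2023); theorem numbering as in arXiv:2205.11461.

[12] J. Peters, On the intersection property of conditional independence and its application to causal discovery, Journal of Causal Inference 3 (2015) 97–108.

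[13] Y. Sagiv, S.F. Walecka, Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies, Journal of the ACM 29 (1982) 103–117.

[14] P.P. Shenoy, Conditional independence in valuation-based systems, International Journal of Approximate Reasoning 10 (1994) 203–234.

[15] M. Studený, Multiinformation and the problem of characterization of conditional independence relations, Problems of Control and Information Theory 18 (1989) 3–16.

[16] M. Studený, Conditional independence relations have no finite complete characterization, in: Transactions of the 11th Prague Conference on Information Theory, 1992, pp. 377–396.

[17] M. Studený, Formal properties of conditional independence in different calculi of AI, in: Proceedings of ECSQARU'93, Springer, 1993, pp. 341–348.

[18] M. Studený, Probabilistic Conditional Independence Structures, Springer, 2005.

[19] A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

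[20] J. Vejnarová, On conditional independence in evidence theory, in: Proceedings of ISIPTA'09, Durham, 2009.
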